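# Square-Root Stability of Randomly Perturbed Programs with Arbitrary Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of a bounded function over a bounded set $S\subset E^n$, subject to inequalities combined by possibly infinite unions and intersections. No continuity, convexity, or constraint qualification is assumed. A Gaussian linear term is added to the objective, and one uniformly distributed constant is added to all right-hand sides. We prove that the resulting program has a condition number $\kappa$ with the following property: for every $\epsilon>0$, the global $\epsilon$-optimal solutions of all programs whose data are uniformly within $\epsilon$ lie in one set of diameter at most $\sqrt{\kappa\epsilon}$. The probability that $\kappa>t$ is at most $CM/t$, where $C$ is absolute and $M$ is an explicit function of the Gaussian width of $S$, the range of the objective, and the sizes of the two random terms. For every bounded convex $S$ and a small Gaussian term, this bound is attained, up to an absolute factor, as $t\to\infty$. The square root cannot be improved, even for right-hand-side errors in a quasiconvex program in the plane.

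**Key Words.** Stability of optimal solutions, infinitely constrained problems, disjunctive constraints, random perturbations, maximal inequalities.

## 1. Introduction

The data of a mathematical program are estimated, its infinite families of constraints are discretized, and its functions are evaluated with roundoff. The program actually solved is therefore only a neighbor of the intended one. A theory of stability should say how far apart their solutions can be.

Greenberg and Pierskalla (Ref. 1) raised this question in great generality. Their constraint functions may be discontinuous and infinite in number, they may be combined by nested unions and intersections, and errors are measured in the uniform metric. Their theorems give conditions for the feasibility region to vary continuously. They provide no rate, and they do not say how often a program is stable. Later work has supplied rates by assuming more structure.

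This paper obtains a sharp rate for the optimal solutions while keeping arbitrary constraint functions. We study the family

$$\mathrm P(b,c):\quad\text{maximize } f(x)+c\cdot x\quad\text{subject to } x\in\sigma(b).$$

Here $\sigma(b)$ is formed from the sets $\{x\in S\mid g_\gamma(x)\le b\}$, $\gamma\in\Gamma$, by a fixed composition of unions and intersections. We assume only that $S$ and $f$ are bounded. This covers semi-infinite, disjunctive, and mixed-integer programs on bounded sets, as well as constraints with alternating quantifiers.

A particular member of the family may be unstable. We show that, if the scalar $b$ and the vector $c$ are drawn at random once, then errors of size $\epsilon$ in the objective and in all the constraints move the global solutions by at most $\sqrt{\kappa\epsilon}$. The same $\kappa$ serves for every $\epsilon$, and the errors may be chosen with knowledge of $b$ and $c$. The probability that $\kappa$ exceeds $t$ is of order at most $1/t$. The bound involves neither the number of constraints nor the way in which they are combined, and the dimension enters only through the Gaussian width of $S$.

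The proof does not establish or use stability of the feasibility region. It reduces the question to a maximal inequality for functions of two real variables that are monotone in one variable and convex in the other.

## 2. Background and Notation

Let $S$ be a nonempty bounded subset of Euclidean space $E^n$. Let $f$ and $g_\gamma$, $\gamma\in\Gamma$, be real-valued functions on $S$, with $\sup f-\inf f\le R$. The feasibility region is

$$\sigma(b)=\bigcup\bigcap\cdots\bigcup\bigcap\,\{x\in S\mid g_\gamma(x)\le b\},$$

where the index sets are arbitrary. Individual right-hand sides are absorbed in the functions $g_\gamma$. Constraints that are not subject to error, such as exact equations or integrality requirements, are absorbed in $S$. The *optimal response function* is

$$F_{\sup}(b,c)=\sup\{f(x)+c\cdot x\mid x\in\sigma(b)\},\qquad \sup\varnothing=-\infty .$$

An *$\epsilon$-neighbor* of $\mathrm P(b,c)$ is obtained by replacing $f$ and each $g_\gamma$ by a function that differs from it by at most $\epsilon$ everywhere on $S$. A feasible point of a program is *$\epsilon$-optimal* if its objective value is within $\epsilon$ of the supremum. Let $\Omega_\epsilon(b,c)$ be the set of points that are $\epsilon$-optimal for at least one $\epsilon$-neighbor. The *condition number* of $\mathrm P(b,c)$ is

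$$\kappa(b,c)=\sup_{\epsilon>0}\ [\operatorname{diam}\Omega_\epsilon(b,c)]^2/\epsilon ,$$

where $\operatorname{diam}\varnothing=0$.

The *Gaussian width* of $S$ is

$$w=w(S)=\mathbb E\sup_{x\in S}\xi\cdot x,$$

where $\xi$ is a standard normal vector. If $S$ lies in a ball of radius one, then $w\le\sqrt n$. Comparison with two-point subsets gives $\operatorname{diam}S\le\sqrt{2\pi}\,w$.

We write $|B|$ for Lebesgue measure, and $u\lesssim v$ if $u\le Cv$ for an absolute constant $C$. For an interval $I$, the concentric closed interval $\lambda$ times as long is denoted by $\lambda I$. Upper bounds on measures and expectations are bounds on outer measures and outer expectations, so the data need not be measurable.

The earlier results closest to ours are the following.

(1) Extending Evans and Gould (Ref. 2), Greenberg and Pierskalla (Ref. 1) reduced a constraint system, under regularity hypotheses, to a single inf–sup function. For a bounded region with strictly feasible points, they showed that lower semicontinuity is equivalent to density of those points. We use their idea of passing to one function.

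(2) Hölder and Lipschitz estimates for solutions are classical when a constraint qualification and a growth condition hold (Refs. 3–4). Royset (Ref. 5) gives estimates under much weaker assumptions, for near-optimal sets with an enlarged tolerance.

(3) Strong regularity properties hold for almost all linear and right-hand-side perturbations of finite smooth programs (Ref. 6) and of semialgebraic programs (Ref. 7). Variational principles give well-posedness in the sense of Baire category for wide classes of data, without a rate (Ref. 8).

(4) For binary programs with random linear data, Beier and Vöcking (Ref. 9) bounded the gaps that protect an optimal solution against rounding; see also Friedlander (Ref. 10). These arguments use the separation between distinct solutions.

(5) Ota (Ref. 11) gives sharp bounds for near-maximizers of a Gaussian process with drift on a fixed index set. In our terms, the feasibility region is fixed and only the objective is in error.

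(6) Krylov (Ref. 12) proved that a function which is convex in some variables and monotone in one more has a parabolic second-order expansion almost everywhere. The function $F_{\sup}$ is of this type, which suggests the square-root rate. Krylov's theorem does not give the distribution of $\kappa$.

The new feature here is that the feasibility region itself moves, with no structure beyond its growth in $b$. The next section states the stability theorem. Section 4 presents the maximal inequality behind it, and Section 5 treats sharpness. All proofs are in the Appendix.

## 3. Optimal Solution Map

The constraint system enters only through the following lemma.

**Lemma 3.1.** If $x\in\Omega_\epsilon(b,c)$, then $x\in\sigma(b+\epsilon)$ and

$$f(x)+c\cdot x\ge F_{\sup}(b-\epsilon,c)-3\epsilon .$$

**Theorem 3.1.** Let $S$ be bounded, and let $\sup f-\inf f\le R$. Let $b$ be uniformly distributed on an interval of length $\beta>0$. Let $c$ be independent of $b$ and normal, with mean zero and covariance $s^2I$, $s>0$. Put

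$$M=\frac ws\left(1+\frac{R+sw}{\beta}\right).$$

There is an absolute constant $C$ such that

(i) $\ \mathbb P\{\kappa(b,c)>t\}\le CM/t$ for every $t>0$;

(ii) $\ \mathbb E\,[\operatorname{diam}\Omega_\epsilon(b,c)]^2\le CM\epsilon$ for every $\epsilon>0$.

Part (i) is the main assertion. It controls all error levels at once, and its bound has the same order as the one that part (ii) gives for a single error level.

The expected oscillation of $c\cdot x$ over $S$ is $2sw$, so $sw$ measures the distortion of the objective. Suppose, for example, that $S$ lies in the unit ball, $R=1$, and $sw=\beta=\tau\le1$. With probability at least $1-p$, we then have

$$\operatorname{diam}\Omega_\epsilon(b,c)\lesssim\tau^{-1}\sqrt{n\epsilon/p}\qquad\text{for all }\epsilon>0 .$$

Neither random term can be omitted. Take $S=\{0,1\}$, $f=0$, and the single constraint $x\le b$. If $c=0$ and $b>1$, or if $b=1$ and $c>0$, then $\Omega_\epsilon=S$ for every $\epsilon$.

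**Corollary 3.1.** Let $S$ and $f$ be bounded. For Lebesgue-almost every $(b,c)$ with $\sigma(b)\ne\varnothing$, the number $\kappa=\kappa(b,c)$ is finite, and there is a point $\bar x\in\operatorname{cl}S$ such that

$$\|x-\bar x\|\le\sqrt{\kappa\epsilon}\qquad\text{for all }\epsilon>0,\ x\in\Omega_\epsilon(b,c).$$

If $\mathrm P(b,c)$ has an optimal solution, it is $\bar x$.

One application is to discretization. For ordinary semi-infinite programs, rates are known under constraint qualifications and growth conditions (Ref. 13).

**Corollary 3.2.** Let $S$ and $f$ be bounded, let $Y_1,\dots,Y_q$ be metric spaces, and let $\sigma(b)$ be defined by

$$Q_1y_1\in Y_1\ \cdots\ Q_qy_q\in Y_q:\quad g(x,y_1,\dots,y_q)\le b,$$

where each $Q_j$ is $\forall$ or $\exists$. Suppose that $g(x,\cdot)$ has Lipschitz constant $L>0$ in the maximum metric, for every $x\in S$. Then, for almost every $(b,c)$ with $\sigma(b)\neq\varnothing$, the following holds for all $\delta>0$. If each $Y_j$ is replaced by a subset that comes within $\delta$ of each of its points, then every optimal solution of the new program is within $\sqrt{\kappa L\delta}$ of $\bar x$.

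## 4. Convex-Monotone Functions

In this section, $F(b,\theta)$ is a real function on $E^2$ such that $F(b,\cdot)$ is convex with Lipschitz constant $D$, and

$$0\le F(b',\theta)-F(b,\theta)\le H\qquad\text{for }b\le b'.$$

Put $A=2DH$. For $T=[b,b']$, define

$$X(T,\theta)=\{x\in E^1\mid F(b,\theta)+x(\theta'-\theta)\le F(b',\theta')\text{ for all }\theta'\},$$

$$d(T,\theta)=|X(T,\theta)|,\qquad h(T,\theta)=F(b',\theta)-F(b,\theta).$$

The set $X(T,\theta)$ is a closed subinterval of $[-D,D]$. It grows with $T$, and it contains the subgradients of $F(a,\cdot)$ at $\theta$ for every $a\in T$. In the application, it will contain a translate of a one-dimensional projection of $\Omega_\epsilon$.

**Theorem 4.1.** (i) For every $t>0$,

$$\big|\{(b,\theta)\mid d([b-\epsilon,b+\epsilon],\theta)^2>t\epsilon\text{ for some }\epsilon>0\}\big|\lesssim A/t .$$

(ii) For every $\epsilon>0$,

$$\iint d([b-\epsilon,b+\epsilon],\theta)^2\,d\theta\,db\le16A\epsilon .$$

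The proof uses four lemmas. Let

$$K_b=\{(x,y)\mid y+\theta x\le F(b,\theta)\text{ for all }\theta\}.$$

These convex sets increase with $b$ and lie in the strip $|x|\le D$. Each vertical section grows by at most $H$ in total. Hence

$$U=\bigcup_bK_b\setminus\bigcap_bK_b\quad\text{satisfies}\quad|U|\le A .$$

Let $p_b(\theta)$ be the right derivative of $F(b,\cdot)$, and put

$$\Phi_b(\theta,x)=(x,\,F(b,\theta)-\theta x).$$

Then $x\in X([b,b'],\theta)$ iff $\Phi_b(\theta,x)\in K_{b'}$. The first lemma is a form of the sweeping-tangent theorem (Ref. 14).

**Lemma 4.1.** (i) The map $\Phi_b$ sends $\{(\theta,x)\mid x>p_b(\theta)\}$ injectively into the complement of $K_b$. For each Borel subset $B$ of this domain,

$$|\Phi_b(B)|=\iint_B(x-p_b(\theta))\,dx\,d\theta .$$

(ii) For every Borel set $B\subset E^2$, with sections $B_\theta=\{x\mid(\theta,x)\in B\}$,

$$\int|B_\theta|^2\,d\theta\le8\,|\Phi_b(B)\setminus K_b| .$$

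In particular, $\int d([b,b'],\theta)^2\,d\theta\le8\,|K_{b'}\setminus K_b|$.

Thus, instability at one error level uses up area. The difficulty in Theorem 4.1(i) is that different error levels can use the same area.

**Lemma 4.2.** Suppose that $h=h(T,\theta_0)>0$ and $d(T,\theta_0)\le\delta$, where $\delta>0$. Put $\alpha=h/\delta$.

(i) There is an affine function $\ell$ such that $0\le F(a,\theta)-\ell(\theta)\le2h$ for $a\in T$ and $|\theta-\theta_0|\le\alpha/3$.

(ii) If $|\theta-\theta_0|\le\alpha/14$, then $h/2\le h(T,\theta)\le2h$ and $d(T,\theta)\le24\delta$.

(iii) If $\delta=d(T,\theta_0)$ and $|\theta-\theta_0|\le\alpha/14$, then $d(T,\theta)>\delta/25$.

The next lemma says that a very small value of $d/\sqrt\epsilon$ at one scale is seldom followed by a large value at a finer scale. It is in the spirit of Krylov's theorem, and it corresponds to a tail of order only $t^{-1/2}$.

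**Lemma 4.3.** Let $I$ be an interval of length $r^2$, and let $\eta>0$. Suppose that $h=h(3I,\theta_0)>0$ and $d(3I,\theta_0)\le\eta r$. Let $J$ be the interval with center $\theta_0$ and radius $h/(14\eta r)$. The set of $(b,\theta)\in I\times J$ such that

$$d([b-\epsilon,b+\epsilon],\theta)>\sqrt\epsilon/2\qquad\text{for some }\epsilon\in(0,r^2/2]$$

has measure $\lesssim\eta\,|I|\,|J|$.

The last lemma handles the points where $d/\sqrt\epsilon$ first becomes large and does so within a few scales, wherever those scales may be.

**Lemma 4.4.** For $m\ge0$, let $E_m$ be the set of $(a,\theta)$ for which there are $\rho>0$ and $\epsilon_1\ge4^{-m}\rho^2$ with

$$d([a,a+\epsilon],\theta)\le2\sqrt\epsilon\ \text{ for all }\epsilon\ge\rho^2,\qquad d([a,a+\epsilon_1],\theta)>6\sqrt{\epsilon_1}.$$

Then $|E_m|\le2^{m+1}A$.

The lemmas are combined through a covering argument and a distribution inequality of the type introduced by Burkholder and Gundy (Ref. 15). Theorem 3.1 follows by rotating two independent Gaussian vectors. This device is due to Maurey and Pisier (Ref. 16), and a rotation is also used in Ref. 11.

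## 5. Sharpness

The first result shows that the Gaussian width is the correct measure of each convex ground set, and that the tail $1/t$ is exact.

**Theorem 5.1.** Let $S$ be bounded and convex, with more than one point. Let $R\ge0$ and $s,\beta>0$. There are an objective $f:S\to[0,R]$ and a single constraint such that, for $b$ uniform on $[0,\beta]$ and $c$ as in Theorem 3.1,

$$\liminf_{t\to\infty}\ t\,\mathbb P\{\kappa>t\}\ge\frac1{36}\,\frac ws\left(1+\frac R\beta\right).$$

If $sw\le R+\beta$, the right-hand side is at least $M/72$.

In particular, $\mathbb E\kappa$ can be infinite, so Theorem 3.1(i) cannot be strengthened to a bound on the mean.

One might expect a better rate when only the right-hand side is in error and the feasibility region is well behaved. The next theorem rules this out, by means of a lacunary series of Weierstrass–Hardy type (Ref. 17).

**Theorem 5.2.** Let $\omega:(0,\infty)\to(0,\infty)$ be bounded and nondecreasing, with $\omega(\epsilon)/\sqrt\epsilon\to0$ as $\epsilon\to0$. Let $S=\{x\in E^2\mid\|x\|\le3\}$ and $f=0$. There is a single Lipschitz, quasiconvex constraint function with the following properties.

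(i) On $1/2\le b\le5/2$, the map $\sigma$ is Lipschitz in the Hausdorff metric, and $\mathrm P(b,c)$ has a unique solution $x(b,c)$ for each $c\ne0$.

(ii) For every $b\in[1,2]$ and every $c\ne0$,

$$\limsup_{\epsilon\to0}\ \|x(b+\epsilon,c)-x(b,c)\|/\omega(|\epsilon|)=\infty .$$

## 6. Appendix

We use three standard facts.

*Maximal theorem* (Ref. 18). Let $\mu$ be a finite measure on the line. The centers of the intervals $B$ with $\mu(B)>\lambda|B|$ form a set of measure $\lesssim\|\mu\|/\lambda$. The same holds in the plane for the boxes $[b-2\epsilon,b+2\epsilon]\times[\theta-\sqrt\epsilon/10,\theta+\sqrt\epsilon/10]$.

*Besicovitch's covering theorem* (Ref. 19). A family of nondegenerate closed intervals of bounded length has a countable subfamily that covers all the centers and has overlap $\lesssim1$.

*Gaussian variance bound* (Ref. 20). A function of a standard normal vector with Lipschitz constant $L$ has variance at most $L^2$.

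**Proof of Lemma 3.1.** Unions and intersections preserve inclusions. Hence, the feasibility region of an $\epsilon$-neighbor lies between $\sigma(b-\epsilon)$ and $\sigma(b+\epsilon)$. Let $x$ be $\epsilon$-optimal for a neighbor in which $\tilde f$ replaces $f$. For $y\in\sigma(b-\epsilon)$,

$$f(x)+c\cdot x\ge\tilde f(x)+c\cdot x-\epsilon\ge\tilde f(y)+c\cdot y-2\epsilon\ge f(y)+c\cdot y-3\epsilon .$$

**Proof of Theorem 3.1.** We use Theorem 4.1, which is proved independently below.

**(a)** *Reductions.* After translations, we may assume that $0\in S$, $0\le f\le R$, and $b\in[0,\beta]$. We have $(\operatorname{diam}S)^2\le2\pi w^2\le2\pi M\beta$. It therefore suffices to treat $t\ge2\pi M$ and $\epsilon<\beta$.

Define $g(x)=\inf\{a\mid x\in\sigma(a)\}\in[-\infty,\infty]$, so that $\{g<a\}\subset\sigma(a)\subset\{g\le a\}$. Choose a countable set $S_0\subset S$ such that the triples $(x,f(x),g(x))$ with $x\in S_0$ are dense among those with $x\in S$. Put

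$$V(a,c)=\sup\{f(x)+c\cdot x\mid x\in S_0,\ g(x)<a\},$$

$$\Lambda_\epsilon(b,c)=\{x\in S_0\mid g(x)<b+2\epsilon,\ f(x)+c\cdot x>V(b-2\epsilon,c)-4\epsilon\}.$$

Lemma 3.1 and density give $\Omega_\epsilon\subset\operatorname{cl}\Lambda_\epsilon$. The diameter of $\Lambda_\epsilon$ is a Borel function of $(b,c)$ and is nondecreasing in $\epsilon$. Thus, $\{\kappa>t\}$ is contained in the Borel set

$$\mathcal B=\{(b,c)\mid[\operatorname{diam}\Lambda_\epsilon(b,c)]^2>t\epsilon\text{ for some rational }\epsilon\in(0,\beta)\}.$$

**(b)** *Rotation.* Let $c_1,c_2$ be independent copies of $c$, and put $c(\theta)=c_1\cos\theta+c_2\sin\theta$. For each $\theta$, the vector $c(\theta)$ and its derivative $c'(\theta)$ are again independent copies of $c$. Let

$$W=\sup_{x\in S}|c_1\cdot x|+\sup_{x\in S}|c_2\cdot x| .$$

Since $0\in S$, the variable $W$ is at most the sum of the four nonnegative variables $\sup_x(\pm c_i\cdot x)$. Each has mean $sw$ and variance at most $s^2(\operatorname{diam}S)^2\le2\pi s^2w^2$. Hence, $\mathbb EW\lesssim sw$ and $\mathbb EW^2\lesssim s^2w^2$.

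For $|\theta|\le1$ and $x\in S_0$, define

$$u_x(\theta)=f(x)+c(\theta)\cdot x+W\theta^2/2,\qquad u_*(\theta)=-W+W\theta^2/2 .$$

These functions are convex, with Lipschitz constant $2W$. Extend them continuously to the line, with slope $2W$ for $\theta>1$ and slope $-2W$ for $\theta<-1$. They remain convex, and $0\le u_x-u_*\le R+2W$. Let $\chi(a)$ be the point of $[-2\beta,3\beta]$ nearest to $a$, and set

$$F(a,\theta)=\chi(a)+\sup\big(\{u_*(\theta)\}\cup\{u_x(\theta)\mid x\in S_0,\ g(x)<a\}\big).$$

The hypotheses of Section 4 hold with $D=2W$ and $H=R+2W+5\beta$. Consequently,

$$\mathbb EA\lesssim sw(R+sw+\beta)=s^2\beta M .$$

Let $b\in[0,\beta]$, $|\theta|<1$, $\epsilon<\beta$, and $x\in\Lambda_\epsilon(b,c(\theta))$. Since $\chi(b+2\epsilon)-\chi(b-2\epsilon)=4\epsilon$, we have

$$F(b-2\epsilon,\theta)\le\chi(b+2\epsilon)+u_x(\theta).$$

By convexity of $u_x$, for every $\theta'$,

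$$F(b-2\epsilon,\theta)+u_x'(\theta)(\theta'-\theta)\le\chi(b+2\epsilon)+u_x(\theta')\le F(b+2\epsilon,\theta').$$

Thus, $u_x'(\theta)\in X([b-2\epsilon,b+2\epsilon],\theta)$. It follows that

$$|c'(\theta)\cdot(x-y)|\le d([b-2\epsilon,b+2\epsilon],\theta)\qquad\text{for }x,y\in\Lambda_\epsilon(b,c(\theta)).\tag{6.1}$$

**(c)** *Averaging.* Fix $b$ and $\theta$, and condition on $c(\theta)$. If $(b,c(\theta))\in\mathcal B$, choose a rational $\epsilon<\beta$ and points $x,y\in\Lambda_\epsilon$ with $\|x-y\|^2>t\epsilon$. The variable $c'(\theta)\cdot(x-y)$ is conditionally normal, with variance greater than $s^2t\epsilon$. By (6.1), the conditional probability that

$$d([b-2\epsilon,b+2\epsilon],\theta)^2>s^2t\epsilon$$

is at least $0.3$. Integrate over $b\in[0,\beta]$ and $|\theta|<1$, and apply Theorem 4.1(i) for each $(c_1,c_2)$. This gives

$$0.6\,\beta\,\mathbb P(\mathcal B)\lesssim\mathbb EA/(s^2t)\lesssim\beta M/t,$$

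which proves (i).

By (6.1), the conditional mean of $d([b-2\epsilon,b+2\epsilon],\theta)^2$ is at least $s^2[\operatorname{diam}\Lambda_\epsilon(b,c(\theta))]^2$. The same integration, with Theorem 4.1(ii), proves (ii).

**Proof of Corollary 3.1.** Apply Theorem 3.1(i) on countably many intervals covering the line. The normal density is positive, so $\kappa<\infty$ almost everywhere. If also $\sigma(b)\ne\varnothing$, the sets $\operatorname{cl}\Omega_\epsilon$ are nonempty, compact, and nested, with diameters at most $\sqrt{\kappa\epsilon}$. Let $\bar x$ be their unique common point. An optimal solution belongs to all of them.

**Proof of Corollary 3.2.** Let $\pi_j$ map $Y_j$ onto the chosen subset, fixing that subset and moving no point by more than $\delta$. The discretized program is the one obtained by replacing $g(x,y_1,\dots,y_q)$ with $g(x,\pi_1y_1,\dots,\pi_qy_q)$. It is an $L\delta$-neighbor, so Corollary 3.1 applies.

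**Proof of Lemma 4.1.** Fix $x$. On the interval $\{\theta\mid p_b(\theta)<x\}$, the convex function $F(b,\theta)-\theta x$ is strictly decreasing and lies strictly above its infimum over the line. Its derivative is $p_b(\theta)-x$ almost everywhere. Part (i) follows by a change of variable and integration in $x$.

Reflection in $\theta$ gives the same statement on the set where $x$ is less than the left derivative. The two derivatives agree except at countably many $\theta$. Moreover,

$$\int_{B_\theta}|x-p_b(\theta)|\,dx\ge|B_\theta|^2/4 .$$

One of the two sides carries at least half of $\iint_B|x-p_b(\theta)|\,dx\,d\theta$, and this proves (ii).

**Proof of Lemma 4.2.** Write $T=[b,b']$, $F^-=F(b,\cdot)$, and $F^+=F(b',\cdot)$. Take $\theta_0=0$, and subtract from $F$ a supporting affine function $\ell$ of $F^-$ at $0$. Then

$$F^-(0)=0,\qquad F^+\ge F^-\ge0,\qquad F^+(0)=h,\qquad X(T,0)\subset[-\delta,\delta].$$

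The subgradients of $F^+$ at $0$ lie in $X(T,0)$, so $F^+(\theta)\ge h-\delta|\theta|$.

Since $2\delta\notin X(T,0)$, there is a $\theta'$ with $F^+(\theta')<2\delta\theta'$. The two lower bounds on $F^+$ force $\theta'>\alpha/3$. Convexity gives $F^+(\theta)\le h+2\delta\theta\le2h$ on $[0,\alpha/3]$. The same argument applies on the left, which proves (i).

By (i) and convexity, $F^-(\theta)\le6\delta|\theta|$ for $|\theta|\le\alpha/3$. Hence, for $|\theta|\le\alpha/14$,

$$h/2\le h-7\delta|\theta|\le h(T,\theta)\le2h .$$

Testing $x\in X(T,\theta)$ at the points $\theta\pm\alpha/6$ gives $|x|\le12\delta$. This proves (ii).

For (iii), suppose that $d(T,\theta)\le\delta/25$. Apply (ii) with center $\theta$ and with $\delta/25$ in place of $\delta$. The new value of $\alpha$ is at least $25\alpha/2$, so the conclusion applies at $\theta_0$. It gives $d(T,\theta_0)\le24\delta/25$, a contradiction.

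**Proof of Lemma 4.3.** Apply Lemma 4.2(i) with $\delta=\eta r$. Subtract $\ell$, and measure $b$, $\theta-\theta_0$, and $F$ in units of $r^2$, $\alpha$, and $h$, respectively. Now $|I|=1$, $J=[-1/14,1/14]$, and $0\le F\le2$ on $3I\times[-1/3,1/3]$. The condition to be estimated becomes

$$d:=d([b-\epsilon,b+\epsilon],\theta)>\sqrt\epsilon/(2\eta)\qquad\text{for some }\epsilon\le1/2 .$$

For $a\in3I$, let $\mu_a$ be the second-derivative measure of $F(a,\cdot)$ on $[-1/6,1/6]$. Its mass is at most $24$. Let $\mu=\mu_a\,da$ on $3I\times[-1/6,1/6]$.

Put $\tau=\sqrt\epsilon/10$. For $(b,\theta)\in I\times J$ and $a\in[b+\epsilon,b+2\epsilon]$, the definition of $X$ gives

$$\begin{aligned}\tau d&\le F(a,\theta+\tau)+F(a,\theta-\tau)-2F(b-\epsilon,\theta)\\&\le\tau\,\mu_a([\theta-\tau,\theta+\tau])+2[F(b+2\epsilon,\theta)-F(b-2\epsilon,\theta)].\end{aligned}$$

Average over $a$. With $B=[b-2\epsilon,b+2\epsilon]\times[\theta-\tau,\theta+\tau]$, we obtain

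$$\frac d{\sqrt\epsilon}\lesssim\frac{\mu(B)}{|B|}+\frac{F(b+2\epsilon,\theta)-F(b-2\epsilon,\theta)}{4\epsilon}.$$

Apply the planar maximal theorem to $\mu$. For each $\theta$, apply the one-dimensional maximal theorem to the monotone function $F(\cdot,\theta)$ on $3I$, whose total increase is at most $2$. The set in question has measure $\lesssim\eta$, as required.

**Proof of Lemma 4.4.** Let $e(a,\epsilon,\theta)=\max X([a,a+\epsilon],\theta)$. For $\delta\ge0$, define

$$\psi_\delta(a,\theta)=\sup_{\epsilon\ge0}\big[e(a,\epsilon,\theta)-p_a(\theta)-2\sqrt{\epsilon+\delta}\,\big]_+ ,$$

$$Y_a^\delta=K_a\cup\Phi_a\big(\{(\theta,x)\mid0<x-p_a(\theta)<\psi_\delta(a,\theta)\}\big).$$

The supremum may be restricted to rational $\epsilon$, so $\psi_\delta$ is a Borel function. Also, $K_a\subset Y_a^\delta\subset Y_a^0\subset\bigcup_bK_b$. We claim that

$$Y^0_{a-\delta}\subset Y_a^\delta .\tag{6.2}$$

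Let $z=(x,y)\in Y^0_{a-\delta}\setminus K_a$. Then $z=\Phi_{a-\delta}(\theta,x)$ for some $\theta$, and for some $\epsilon$,

$$p_{a-\delta}(\theta)<x<e-2\sqrt\epsilon,\qquad e=e(a-\delta,\epsilon,\theta).$$

In particular, $z\in K_{a-\delta+\epsilon}$, so $\epsilon>\delta$.

The affine function $L(\theta')=y+\theta'x$ satisfies $L\le F(a-\delta,\cdot)\le F(a,\cdot)$ on $(-\infty,\theta]$. Since $z\notin K_a$, it exceeds $F(a,\cdot)$ somewhere. Let $\theta_1\ge\theta$ be the infimum of the points where it does. Then $L(\theta_1)=F(a,\theta_1)$, and concavity of $L-F(a,\cdot)$ gives $x>p_a(\theta_1)$. Thus, $z=\Phi_a(\theta_1,x)$. Since $e\ge x$ and $\theta_1\ge\theta$, for all $\theta'$ we have

$$F(a,\theta_1)+e(\theta'-\theta_1)\le F(a-\delta,\theta)+e(\theta'-\theta)\le F(a+\epsilon-\delta,\theta').$$

Hence, $e\le e(a,\epsilon-\delta,\theta_1)$, and so $x-p_a(\theta_1)<\psi_\delta(a,\theta_1)$. This proves (6.2).

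It follows that $v(a)=|Y_a^0\cap U|$ is nondecreasing, with values in $[0,A]$. By (6.2) and Lemma 4.1(i),

$$v(a)-v(a-\delta)\ge|Y_a^0\setminus Y_a^\delta|=\tfrac12\int(\psi_0^2-\psi_\delta^2)\,d\theta .$$

Integrate in $a$, divide by $\delta$, and let $\delta\to0$ along a sequence. Fatou's lemma gives

$$\iint\liminf_{\delta\to0}\frac{\psi_0^2-\psi_\delta^2}{\delta}\,d\theta\,da\le2A .\tag{6.3}$$

Now let $(a,\theta)\in E_m$. Discarding a null set, assume that $F(a,\cdot)$ is differentiable at $\theta$. The interval $X([a,a+\epsilon_1],\theta)$ extends more than $3\sqrt{\epsilon_1}$ to one side of $p_a(\theta)$. Suppose that this is the right side. Then $\psi_0\ge\sqrt{\epsilon_1}\ge2^{-m}\rho$.

Values $\epsilon\ge\rho^2$ contribute nothing to $\psi_\delta$. Since $\sqrt{\epsilon+\delta}-\sqrt\epsilon$ decreases in $\epsilon$,

$$\psi_\delta\le\big[\psi_0-2(\sqrt{\rho^2+\delta}-\rho)\big]_+ .$$

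The integrand in (6.3) is therefore at least $2\psi_0/\rho\ge2^{1-m}$. Such points form a set of measure at most $2^mA$. Reflection in $\theta$ gives the same bound for the left side.

**Proof of Theorem 4.1.** Part (ii) follows from Lemma 4.1(ii), since

$$\int|K_{b+\epsilon}\setminus K_{b-\epsilon}|\,db\le2\epsilon A .$$

We prove part (i) in six steps.

**(a)** *Reduction to a distribution inequality.* The *grid intervals* of generation $k\in\mathbb Z$ are the intervals $I=[j4^{-k},(j+1)4^{-k})$, $j\in\mathbb Z$. Write

$$r_I=|I|^{1/2},\qquad d_I(\theta)=d(3I,\theta),\qquad h_I(\theta)=h(3I,\theta).$$

If $I'\subset I$, then $d_{I'}\le d_I$ and $h_{I'}\le h_I$. If $I'$ runs over the subintervals of $I$ in one generation, then

$$\sum_{I'}h_{I'}(\theta)\le3h_I(\theta).\tag{6.4}$$

When $h_I(\theta)=0$, the set $X(3I,\theta)$ is the subdifferential of a fixed convex function. So only countably many $\theta$ satisfy $h_I(\theta)=0<d_I(\theta)$ for some $I$, and we discard them.

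Fix $N$. Let $B(\lambda)$ be the set of $(b,\theta)$ such that $d_I(\theta)>\lambda r_I$ for some grid interval $I\ni b$ of generation at most $N$. We shall show that, for each $\eta\in(0,1)$,

$$|B(12\lambda)|\le C_\eta A/\lambda^2+C_0\,\eta\,|B(\lambda/25)|,\tag{6.5}$$

where $C_0$ is absolute and $C_\eta$ depends only on $\eta$.

To see that this suffices, put $u(\lambda)=\lambda^2|B(\lambda)|$. By Lemma 4.1(ii) and Chebyshev's inequality, each generation contributes at most $24A$ to $u(\lambda)$. Generations with $\lambda r_I\ge2D$ contribute nothing. Hence, $u$ is finite, and $u(\lambda)=O(\log(1/\lambda))$ as $\lambda\to0$. For a suitable absolute $\eta$, (6.5) gives

$$u(\lambda)\le CA+\tfrac12u(\lambda/300).$$

Iteration yields $u(\lambda)\le2CA$, uniformly in $N$. Finally, $[b-\epsilon,b+\epsilon]\subset3I$ for the grid interval $I\ni b$ with $\epsilon\le|I|<4\epsilon$. The set in part (i) is thus contained in the increasing union, over $N$, of the sets $B(\sqrt t/2)$.

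Replacing $F$ by $F/\lambda$, we need only prove (6.5) for $\lambda=1$. Fix $\eta$, and let $m$ be the least integer with $2^m\ge5376/\eta^2$.

**(b)** *Selection of rectangles.* Call $(I,\theta)$ a *witness* if $I$ has generation at most $N$ and $d_I(\theta)>r_I$. Associate with it the number $\alpha=h_I(\theta)/d_I(\theta)$, the closed interval $J$ with center $\theta$ and radius $\alpha/28$, and the rectangle $Q=I\times J$. Lemma 4.2(ii)–(iii) applies throughout $2J$. In particular, $Q\subset B(1/25)$.

Only finitely many generations contain witnesses, and we process them from coarse to fine. For each $I$, consider the witnesses $(I,\theta)$ such that $I\times\{\theta\}$ lies in no rectangle selected at an earlier generation. Their intervals $J$ have bounded length, since $\alpha\le H/r_I$. By Besicovitch's theorem, select countably many of them whose intervals $J$ cover all these $\theta$ with bounded overlap.

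At the end, $I\times\{\theta\}$ lies in a selected rectangle for every witness $(I,\theta)$. If $(I,\theta)$ is selected, then the parent of $I$ does not form a witness with $\theta$. Hence, for a selected witness,

$$r_I<d_I(\theta)\le2r_I,\qquad r_Ih_I(\theta)\le28\,|Q| .\tag{6.6}$$

**(c)** *Packing.* Let $Q_1=I_1\times J_1$ be selected, with associated quantities $\theta_1,\alpha_1$, $r_1=r_{I_1}$, and $h_1=h_{I_1}(\theta_1)$. Let $\mathcal S(Q_1)$ consist of the selected rectangles $Q_2=I_2\times J_2$ with

$$I_2\subset I_1,\qquad\alpha_2\ge\alpha_1,\qquad2J_2\cap2J_1\ne\varnothing .$$

We first show that

$$\sum_{Q_2\in\mathcal S(Q_1)}|Q_2|\lesssim|Q_1| .\tag{6.7}$$

Let $\theta^\pm$ be the endpoints of $2J_1$. Each $2J_2$ contains one of them, so Lemma 4.2(ii) gives

$$\alpha_2\le\alpha^*(I_2):=2\,[h_{I_2}(\theta^-)+h_{I_2}(\theta^+)]/r_{I_2}.$$

For fixed $I_2$, the intervals $J_2$ lie within distance $\alpha^*(I_2)$ of $\theta_1$ and have bounded overlap. Their rectangles therefore have total measure $\lesssim r_{I_2}[h_{I_2}(\theta^-)+h_{I_2}(\theta^+)]$. Sum this over the intervals $I_2$ that are $j$ generations below $I_1$. By (6.4) and Lemma 4.2(ii), the sum is $\lesssim2^{-j}r_1h_1$. Summing over $j\ge0$ and using (6.6) proves (6.7).

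We draw two consequences. The first is

$$\sum_{Q\text{ selected}}|Q|\lesssim|B(1/25)| .\tag{6.8}$$

Proceeding from coarse to fine, choose a maximal subfamily for which the rectangles $I\times\frac12J$ are disjoint. For each selected $Q_2$, there is a member $Q_1$ with $I_2\subset I_1$ and $\frac12J_2\cap\frac12J_1\ne\varnothing$. If $I_2\ne I_1$, the selection rule gives $\theta_2\notin J_1$, which forces $\alpha_2>\alpha_1$. Hence, either $Q_2\in\mathcal S(Q_1)$, or else $I_2=I_1$ and $J_2\subset2J_1$. By (6.7) and bounded overlap, the rectangles assigned to $Q_1$ have total measure $\lesssim|Q_1|$. The disjoint half-rectangles lie in $B(1/25)$, so (6.8) follows.

The second consequence is that every family $\mathcal H$ of selected rectangles has a subfamily $\mathcal H'$ for which the rectangles $I\times2J$ are disjoint and

$$\Big|\bigcup_{Q\in\mathcal H}Q\Big|\lesssim\sum_{Q\in\mathcal H'}|Q| .\tag{6.9}$$

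Again choose a maximal subfamily from coarse to fine. For each $Q_2\in\mathcal H$, there is a $Q_1\in\mathcal H'$ such that either $Q_2\in\mathcal S(Q_1)$ or $Q_2\subset I_1\times5J_1$. Now apply (6.7).

**(d)** *Heavy rectangles.* Let $Q=I\times J$ be selected, with associated quantities $r,h,\alpha$. Let $I'$ run over the $4^m$ grid intervals that are $m$ generations below $I$, and put $r'=2^{-m}r$. Call $Q$ *heavy* if

$$\sum_{I'}|I'|\,\big|\{\theta\in J\mid d_{I'}(\theta)>\eta r'\}\big|>\eta\,|Q|,\tag{6.10}$$

and *light* otherwise. We claim that

$$\Big|\bigcup_{Q\text{ heavy}}Q\Big|\lesssim\eta^{-3}A .\tag{6.11}$$

Let $Q$ be heavy, and let $\theta^\pm$ be the endpoints of $2J$. Retain only those $I'$ for which $3I'\subset\operatorname{cl}I$ and

$$h_{I'}(\theta^-)+h_{I'}(\theta^+)\le48\cdot4^{-m}h/\eta .$$

By (6.4) and Lemma 4.2(ii), the left-hand sides sum to at most $12h$. The fraction of intervals discarded is thus at most $2\cdot4^{-m}+\eta/4\le\eta/2$. The retained intervals contribute at least $\eta|Q|/2$ to (6.10).

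For a retained $I'$, write $3I'=[a,a']$. For $\theta\in J$, let $X'_\theta$ be the set of $x\in X(3I',\theta)$ such that

$$F(a,\theta)+x(\theta^\pm-\theta)<F(a,\theta^\pm)\qquad\text{for both signs.}\tag{6.12}$$

For $x\in X(3I',\theta)$, the left-hand side is at most $F(a',\theta^\pm)$. Also, $|\theta^\pm-\theta|\ge\alpha/28$ and $h/\alpha\le2r$. Hence,

$$|X(3I',\theta)\setminus X'_\theta|\le28\,[h_{I'}(\theta^-)+h_{I'}(\theta^+)]/\alpha\le2688\cdot2^{-m}r'/\eta\le\eta r'/2 .$$

Define

$$Z(I')=\Phi_a\big(\{(\theta,x)\mid\theta\in J,\ x\in X'_\theta\}\big)\setminus K_a\ \subset\ K_{a'}\setminus K_a .$$

Lemma 4.1(ii) gives

$$|Z(I')|\ge\frac{\eta^2}{32}\,|I'|\,\big|\{\theta\in J\mid d_{I'}(\theta)>\eta r'\}\big| .$$

No point belongs to more than three of these sets. Their union $Z(Q)\subset U$ therefore has area at least $\eta^3|Q|/192$.

Suppose that $z=(x,y)$ lies in both $Z(Q_1)$ and $Z(Q_2)$. Then $z\in K_{\sup I_i}\setminus K_{\inf I_i}$ for $i=1,2$, so $I_1$ and $I_2$ intersect. Consider the sets

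$$N_a(z)=\{\theta'\mid y+\theta'x\ge F(a,\theta')\}.$$

They are intervals, and they decrease as $a$ increases. By the construction and (6.12), there are $a_1,a_2$ such that $N_{a_i}(z)$ contains a point of $J_i$ and neither endpoint of $2J_i$. These two intervals are nonempty and nested, so $2J_1$ and $2J_2$ intersect.

Thus, disjoint rectangles $I\times2J$ have disjoint sets $Z(Q)$. Since $|U|\le A$, inequality (6.9) proves (6.11).

**(e)** *Light rectangles.* Let $Q=I\times J$ be light. Let $G(Q)$ be the set of $(b,\theta)\in Q$ such that $d_{I''}(\theta)>r_{I''}$ for some $I''\ni b$ more than $m$ generations below $I$. We claim that

$$|G(Q)|\lesssim\eta\,|Q| .\tag{6.13}$$

We divide the segments $I'\times\{\theta\}$ that make up $Q$ into four classes.

Those with $d_{I'}(\theta)>\eta r'$ occupy measure at most $\eta|Q|$, because $Q$ is light.

Those with $h_{I'}(\theta)=0$ do not meet $G(Q)$.

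Next consider those with $h_{I'}(\theta)>\eta r'\alpha$. We have $\eta r'\alpha\ge\eta2^{-m}h/2$ by (6.6), and $\sum_{I'}h_{I'}(\theta)\le6h$. These segments therefore occupy a fraction at most $12\cdot2^{-m}/\eta\le\eta$ of $Q$.

For the remaining segments, Lemma 4.3 applies to $(I',\theta)$ and gives an interval $J'\subset3J$ centered at $\theta$. For each $I'$, cover the remaining $\theta$ by such intervals with bounded overlap. A point $(b,\theta)$ of $G(Q)\cap(I'\times J')$ satisfies the condition of Lemma 4.3 with $\epsilon=2|I''|\le|I'|/2$, because $3I''\subset[b-\epsilon,b+\epsilon]$. Summing the bounds of that lemma over $J'$ and $I'$ proves (6.13).

**(f)** *Conclusion.* Let $(b,\theta)\in B(12)$. Choose $I_1\ni b$ of generation at most $N$ with $d_{I_1}(\theta)>12r_{I_1}$. Let $I_0\supset I_1$ be the largest grid interval containing $b$ that forms a witness with $\theta$. The point lies in a selected rectangle $Q=I\times J$ with $I\supset I_0$.

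The points for which $Q$ is heavy are controlled by (6.11). If $Q$ is light and $I_1$ is more than $m$ generations below $I$, then $(b,\theta)\in G(Q)$. By (6.8) and (6.13), such points have total measure $\lesssim\eta|B(1/25)|$.

In the remaining case, $r_{I_1}\ge2^{-m}r_{I_0}$. Let $a$ lie in the interval of length $|I_1|$ immediately to the left of $3I_1$. Put $\rho=2r_{I_0}$ and $\epsilon_1=4|I_1|\ge4^{-m}\rho^2$. Since $[a,a+\epsilon_1]\supset3I_1$,

$$d([a,a+\epsilon_1],\theta)>12r_{I_1}=6\sqrt{\epsilon_1}.$$

For $\epsilon\ge\rho^2$, let $I^*\ni b$ be the grid interval with $\epsilon\le|I^*|<4\epsilon$. It is larger than $I_0$, and $[a,a+\epsilon]\subset3I^*$. Hence,

$$d([a,a+\epsilon],\theta)\le r_{I^*}<2\sqrt\epsilon .$$

Thus, $(a,\theta)\in E_m$ for all these $a$. The section of $E_m$ at $\theta$ therefore fills at least one sixth of $[b-3|I_1|,\,b+3|I_1|]$. Apply the one-dimensional maximal theorem for each $\theta$, and then Lemma 4.4. The remaining points have measure $\lesssim2^mA$. This proves (6.5) and the theorem.

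**Proof of Theorem 5.1.** Choose a polytope $\Pi\subset S$ with $w(\Pi)\ge w/2$, and translate so that $0$ is in its relative interior. For $x\in\Pi$, let $\lambda(x)=\min\{\lambda\ge1/2\mid x\in\lambda\Pi\}$, and put

$$g(x)=\beta(2\lambda(x)-1),\qquad f(x)=R(2\lambda(x)-1).$$

On $S\setminus\Pi$, put $g=2\beta$ and $f=0$. For $0\le b\le\beta$, we have $\sigma(b)=\lambda_b\Pi$, where $\lambda_b=(1+b/\beta)/2$. If the vertex $v$ maximizes $c\cdot x$ on $\Pi$, then $c\cdot v\ge0$ and $\lambda_bv$ is optimal.

Let $[v,v']$ be an edge of length $l$, and put

$$\epsilon=c\cdot(v-v')/(1+R/\beta).$$

Suppose that $0<b<\beta/2$ and $0<\epsilon<l^2/(9t)$. For large $t$, we have $b+\epsilon\le\beta$, and the point $x'=\lambda_{b+\epsilon}v'$ satisfies

$$f(x')+c\cdot x'\ge F_{\sup}(b,c)+R\epsilon/\beta-c\cdot(v-v')=F_{\sup}(b,c)-\epsilon .$$

It is therefore $\epsilon$-optimal for the neighbor in which $g$ is lowered by $\epsilon$ at $x'$ alone. For large $t$, we also have $\|x'-\lambda_bv\|\ge l/3$. Hence, $\kappa>t$.

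Let $N_e$ be the normal cone of the edge $e$, let $l_e$ be its length, and let $\varphi$ be the density of $c$. Take a compact subset of the relative interior of each $N_e$. For large $t$, the conditions on $c$ hold on a one-sided slab of thickness $l_e(1+R/\beta)/(9t)$ over this subset, and these slabs are disjoint. Exhausting the cones, we obtain

$$\liminf_{t\to\infty}\ t\,\mathbb P\{\kappa>t\}\ge\frac{1+R/\beta}{18}\sum_el_e\int_{N_e}\varphi\,d\mathcal H^{n-1}.$$

The support function $k(c)=\max_{x\in\Pi}c\cdot x$ is piecewise linear, and its normal derivative jumps by $l_e$ across $N_e$. By the divergence theorem and homogeneity, the last sum equals

$$-\int\nabla k\cdot\nabla\varphi=s^{-2}\,\mathbb E[c\cdot\nabla k(c)]=s^{-2}\,\mathbb E\,k(c)=w(\Pi)/s\ge w/(2s).$$

This proves the stated bound. If $sw\le R+\beta$, then $M\le2(w/s)(1+R/\beta)$, which gives the last assertion.

**Proof of Theorem 5.2.** For numbers $a_j\ge0$ with $\sum_{j\ge1}a_j\le1/10$, define

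$$k(b,\theta)=b+\sum_{j\ge1}a_j4^{-j}\sin(4^jb+2^j\theta).$$

Then $0.9\le k_b\le1.1$, the function $k(b,\cdot)$ is twice continuously differentiable, and $k+k_{\theta\theta}>0$ for $b\ge1/2$. So $k(b,\cdot)$ is the support function of a strictly convex body $C_b$. Put $g(x)=\min\{b\ge1/2\mid x\in C_b\}$. This function is quasiconvex, and the lower bound on $k_b$ makes it Lipschitz. For $1/2\le b\le5/2$, we have $\sigma(b)=C_b$. The upper bound on $k_b$ and strict convexity now give (i).

If $c$ is a positive multiple of $(\cos\theta,\sin\theta)$, the component of $x(b,c)$ along $(-\sin\theta,\cos\theta)$ is

$$k_\theta(b,\theta)=\sum_{j\ge1}a_j2^{-j}\cos(4^jb+2^j\theta).$$

Choose a Schwartz function $\phi$ whose Fourier transform $\int\phi(u)e^{i\xi u}\,du$ equals $1$ at $\xi=1$ and vanishes outside $(1/2,2)$. Termwise integration gives

$$\left|\int\big[k_\theta(b+4^{-j}u,\theta)-k_\theta(b,\theta)\big]\phi(u)\,du\right|=a_j2^{-j-1}.\tag{6.14}$$

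Put $\tau_j=2^j\int\omega(4^{-j}|u|)\,|\phi(u)|\,du$. By dominated convergence, $\tau_j\to0$. We may therefore choose the $a_j$, supported on a sparse subsequence, so that $a_j/\tau_j$ is unbounded.

Suppose that (ii) fails at some $(b,c)$. Since $k_\theta$ is bounded and $\omega$ is positive and nondecreasing, there is an $L$ such that

$$|k_\theta(b+\epsilon,\theta)-k_\theta(b,\theta)|\le L\,\omega(|\epsilon|)\qquad\text{for all }\epsilon\ne0 .$$

Then (6.14) gives $a_j\le2L\tau_j$ for every $j$, a contradiction.
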